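# Kernel-based investment strategies for continuous-time markets and individual price sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Györfi, Lugosi, and Udina proved that a kernel-based investment strategy grows at the optimal rate in every stationary and ergodic discrete-time market with integrable log-returns. We construct a kernel-based strategy that does so in continuous time, with no moment, Markov, or semimartingale assumption. Prices may jump, and if they are continuous, short sales and unlimited leverage are allowed. The result follows from an inequality valid for every price sequence: whenever the empirical statistics of the sequence approach a stationary law, the strategy earns at least the optimal growth rate of that law. No strategy can guarantee more, even if it is told the law in advance. We also show that the original discrete-time strategy needs no moment condition when the price relatives are bounded above, although it can fail in unbounded markets.

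**Key words and phrases:** universal portfolios, kernel estimation, continuous trading, individual sequences.

## 1 Introduction

This paper studies how fast capital can grow when the investor has no model of the market. For stationary and ergodic markets in discrete time, Algoet [1] showed that ignorance of the distribution costs nothing in the long run. Györfi, Lugosi, and Udina [8] obtained the same conclusion for a simple kernel rule. It looks up the past occasions on which the market resembled the present one and chooses the portfolio that did best on them. Their theorem assumes one trade per period, no short sales, stationarity, ergodicity, and integrable log-returns.

We show that the kernel method works without these five assumptions. The largest step is the passage to continuous time. To our knowledge, model-free strategies were known to reach the log-optimal growth rate there only for special classes of models, the widest being ergodic Markov diffusions satisfying regularity conditions [3, 7]. The strategy constructed here reaches it in every stationary and ergodic market with positive prices, while trading finitely often in each period. Short sales are allowed if prices are continuous. Some restriction of this kind is necessary for the investor to remain solvent.

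Stationarity and ergodicity are removed by proving a deterministic lower bound on the wealth. The bound involves only the empirical statistics of the observed prices, and the resulting growth rate cannot be improved.

The new strategy differs from that of [8] in several respects, so we also return to the original one. It may put all its capital in a single asset, and therefore appears to need a moment condition. We show that the optimality conditions for its portfolios already make large losses rare.

We retain the usual idealizations: assets are divisible, trading is free, and the investor does not move prices. No uniform rate of convergence is claimed.

Section 2 gives the model and reviews earlier work. Section 3 defines the strategy and states the results, Section 4 contains examples, and Section 5 contains the proofs.

## 2 Setup, mathematical model

There are $d$ assets. A trading period is described by a *market path* $\mathbf x:[0,1]\to(0,\infty)^d$ with $\mathbf x(0)=(1,\dots,1)$, where $x^{(a)}(t)$ is the price of asset $a$ at time $t$ divided by its opening price. We treat two models together.

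* In the *jump model*, the set $\mathbb X$ of market paths consists of the right-continuous paths with left limits. It carries the topology of pointwise convergence at dyadic times. Short sales are forbidden.
* In the *continuous model*, $\mathbb X$ consists of the continuous paths, with the uniform topology. Short sales are allowed.

In both cases $\mathbb X$ is separable and metrizable. The market is a sequence $\mathbf x_1,\mathbf x_2,\ldots$ in $\mathbb X$, and $\mathbf x_i^j$ stands for $(\mathbf x_i,\dots,\mathbf x_j)$.

Let $\Delta_d$ be the probability simplex, and write $\mathbf b_0$ for the uniform probability vector in any dimension. The *benchmark* splits its capital equally among the assets at each opening and holds them until the close. Its wealth after $n$ periods is $U_n=\prod_{i\le n}\langle\mathbf b_0,\mathbf x_i(1)\rangle$. Within a period we express prices in units of the benchmark:
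$$\mathbf p(t)=\mathbf x(t)/\langle\mathbf b_0,\mathbf x(t)\rangle .$$

A *trade* consists of stopping times $0=\tau_0\le\dots\le\tau_J=1$ and holdings $\mathbf h_i\in\mathbb R^d$, with $\mathbf h_i$ known at time $\tau_i$. Its value is
$$V(t)=1+\sum_{i<J}\langle\mathbf h_i,\mathbf p(\tau_{i+1}\wedge t)-\mathbf p(\tau_i\wedge t)\rangle ,$$
and it must satisfy the budget equations $\langle\mathbf h_i,\mathbf p(\tau_i)\rangle=V(\tau_i)$. In the jump model a trade is *admissible* if all holdings are nonnegative. In the continuous model it is admissible if $V(t)\ge0$ for all $t$. In the latter model the budget equations are no restriction, since adding a multiple of $\mathbf b_0$ to $\mathbf h_i$ does not change $V$.

An *investment strategy* $\mathbf B$ specifies an admissible trade for each period, as a measurable nonanticipating function of the observed prices. If the terminal values of these trades are $V_1,V_2,\dots$, its wealth and its growth rate relative to the benchmark are
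$$S_n(\mathbf B)=U_n\prod_{i\le n}V_i,\qquad G_n(\mathbf B)=\frac1n\log\frac{S_n(\mathbf B)}{U_n}.$$
Normalizing by a benchmark, as in Algoet and Cover [2], keeps the problem meaningful when log-returns have no expectation.

Next we define the optimal rate. Let $\mu$ be the law of a stationary $\mathbb X$-valued process $\{\mathbf X_n\}_{-\infty}^\infty$, and let $\mathcal G_n$ be the completion of $\sigma(\mathbf X_i:i\le n)$. In period $n$, consider admissible trades in the right-continuous filtration generated by $\mathcal G_{n-1}$ and the current path. Let $\mathcal V_n$ be the closure in probability of the set of their terminal values. This set is convex and contains $1$. If it contains $V$ and $V'$, it also contains $V\mathbb I_A+V'\mathbb I_{A^c}$ for every $A\in\mathcal G_{n-1}$. Put
$$G^*(\mu)=\sup\{\mathbb E\log V:\ V\in\mathcal V_0,\ \mathbb E\log^-V<\infty\}\in[0,\infty].$$
An *informed investor* is any sequence $V_n\in\mathcal V_n$, with $S_n$ and $G_n$ defined as before. Such an investor may use both $\mu$ and the infinite past.

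Taking the closure allows for continuous rebalancing. For continuous semimartingales, a strictly positive stochastic integral is a uniform limit in probability of values of trades, and these become admissible when stopped at zero. For jumps, Kardaras and Platen [12, Theorem 2.1] prove the corresponding approximation of long-only wealth processes in markets without arbitrage of the first kind.

The discrete-time market is the case of the jump model in which $\mathbf X_n(t)=(1,\dots,1)$ for $t<1$. We then identify $\mathbf X_n$ with $\mathbf X_n(1)$. If
$$\mathbb E|\log X_0^{(a)}|<\infty,\qquad a=1,\dots,d,\tag{1}$$
the optimal rate of [2, 8] is $W^*=G^*(\mu)+\mathbb E\log\langle\mathbf b_0,\mathbf X_0\rangle$. Thus, for ergodic markets satisfying (1), universality in the sense of [8] means $G_n\to G^*(\mu)$ almost surely.

To treat individual sequences, call a stationary law $\mu$ a *limit law* of $\mathbf x_1,\mathbf x_2,\ldots$ along an infinite set $\mathcal N$ of integers if
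$$\lim_{n\in\mathcal N}\frac1n\sum_{i=r+1}^nf(\mathbf x_{i-r}^i)=\mathbb E_\mu f(\mathbf X_{-r}^0)$$
for every $r$ and every bounded continuous $f$. A sequence may have many limit laws, and they need not be ergodic. If the empirical distributions of the paths are tight, every infinite set of integers has a subset along which a limit law exists.

Earlier work falls into three groups. The first concerns stationary markets in discrete time. Algoet [1] avoids (1) by shrinking portfolios toward $\mathbf b_0$, a device that we borrow together with his mixing of experts. Lam [13] also works without integrability, using normalized returns. Semi-log-optimal and nearest neighbor versions of the kernel rule appear in [9, 10].

The second group concerns individual sequences in discrete time and begins with Cover [5]. Vovk [16] competes with all continuous stationary prediction strategies under compactness assumptions. For discrete-time markets with price relatives in a compact set, his method yields a strategy, not of kernel type, with the limit-law guarantee (4) below. Limits of empirical distributions of individual sequences were used by Nobel [15] and, for portfolios, by Wong [17].

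The third group concerns continuous time and begins with Jamshidian [11]. Cuchiero, Schachermayer, and Wong [7] attain the log-optimal rate when the market weights form an ergodic diffusion whose log-optimal portfolio is functionally generated. Allan, Cuchiero, Liu, and Prömel [3] remove the need for a generating function, still for ergodic diffusions. Chiu [4] proves Cover-type bounds for path-dependent allocations and paths with jumps. Cuchiero and Möller [6] approximate path-dependent growth-optimal portfolios by signature portfolios. These results do not provide one strategy that is optimal for all stationary and ergodic laws.

Finally we recall the discrete-time strategy $\mathbf B^K$ of [8], allowing a change of coordinates. Let $\psi:(0,\infty)^d\to\mathbb R^d$ be continuous and one-to-one; in [8] it is the identity. Let $c>0$, possibly depending on $k$. For $n>k+1$, expert $(k,\ell)$ forms the *context* $\mathbf z_n=(\psi(\mathbf x_{n-k}),\dots,\psi(\mathbf x_{n-1}))$ and invests according to
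$$\mathbf b_n\in\arg\max_{\mathbf b\in\Delta_d}\prod_{\{k<i<n:\ \|\mathbf z_i-\mathbf z_n\|\le c/\ell\}}\langle\mathbf b,\mathbf x_i\rangle .\tag{2}$$
It uses $\mathbf b_0$ if $n\le k+1$ or the product is empty. Ties are broken in any measurable way. The strategy $\mathbf B^K$ gives every expert a positive share of the initial capital.

## 3 Kernel-based investment strategies

Our experts divide a period into slots and apply the moving-window rule in each slot. An expert is indexed by five positive integers, $\theta=(m,L,k,\ell,N)$. They determine its trading frequency, leverage, memory, window radius, and sample size. Put
$$M=2^m,\qquad t_j=j/M,\qquad \varepsilon=1/(k+1).$$
The points $t_j$ form the grid of order $m$, and slot $j$ is $[t_{j-1},t_j]$. In each slot the expert chooses among $D$ *funds*, whose returns are recorded in a vector $\mathbf y_j\in(0,\infty)^D$.

In the jump model the funds are the assets. Thus $D=d$ and $y_j^{(a)}=p^{(a)}(t_j)/p^{(a)}(t_{j-1})$, and $L$ is not used.

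In the continuous model $D=2d+1$. Fund $0$ is the benchmark, with $y_j^{(0)}=1$. Per unit of capital, fund $(a,\pm)$ holds $\pm L$ units of asset $a$ and keeps the balance in the benchmark. It moves entirely into the benchmark as soon as $\|\mathbf p(t)-\mathbf p(t_{j-1})\|_\infty$ reaches $1/(2L)$, so its value stays in $[1/2,3/2]$. Let $\omega_j$ be the maximum of this norm over the slot, and record
$$y_j^{(a,\pm)}=\max\Big\{\tfrac12,\ 1\pm L\big(p^{(a)}(t_j)-p^{(a)}(t_{j-1})\big)-(4L\omega_j-1)^+\Big\}.$$
This number never exceeds the true return of the fund. Indeed, if $L\omega_j<1/2$ the fund is not stopped, and otherwise the second entry of the maximum is at most $2-3L\omega_j\le1/2$. It equals the true return when $L\omega_j\le1/4$. Unlike the true return, it is a continuous function of the path.

Write $\mathbf y_{n,j}$ for the vector belonging to period $n$. The context $\mathbf z_{n,j}$ is the Euclidean vector listing the grid values of $\mathbf x_{n-k},\dots,\mathbf x_{n-1}$, the grid values of $\mathbf x_n$ up to time $t_{j-1}$, and $\mathbf y_{n,1},\dots,\mathbf y_{n,j-1}$. For $n>N+k$ let
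$$\mathbf b_{n,j}\in\arg\max_{\mathbf b\in\Delta_D}\prod_{\{n-N\le i<n:\ \|\mathbf z_{i,j}-\mathbf z_{n,j}\|\le c/\ell\}}\langle\mathbf b,\mathbf y_{i,j}\rangle ,$$
with the same conventions as in (2). At the opening of period $n$, expert $\mathbf H^\theta$ places a fraction $\varepsilon$ of its wealth in the benchmark until the close. The rest is reinvested from slot to slot, with fund weights $(1-\varepsilon)\mathbf b_{n,j}+\varepsilon\mathbf b_0$.

Choose starting dates $n_\theta>N+k$ so that only finitely many experts start before any given date. Before period $n_\theta$ the expert holds the benchmark. Given positive weights $q_\theta$ summing to one, define $\widehat{\mathbf B}$ by dividing the initial capital accordingly:
$$S_n(\widehat{\mathbf B})=\sum_\theta q_\theta S_n(\mathbf H^\theta).$$
This strategy has positive wealth on every sequence and trades finitely often in each period. The following theorem, valid in both models, is our main result.

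**Theorem 1** *Let $\mu$ be any stationary law and let $\alpha<G^*(\mu)$ be real. There are an integer $r$, a constant $C$, and a bounded continuous function $f$ on $\mathbb X^{r+1}$ with $\mathbb E_\mu f(\mathbf X_{-r}^0)>\alpha$ such that, for every market sequence and every $n$,*
$$\log\frac{S_n(\widehat{\mathbf B})}{U_n}\ \ge\ \sum_{i=r+1}^nf(\mathbf x_{i-r}^i)-C.\tag{3}$$
*Consequently, on every sequence having limit law $\mu$ along $\mathcal N$,*
$$\liminf_{n\in\mathcal N}G_n(\widehat{\mathbf B})\ge G^*(\mu).\tag{4}$$

The rate in (4) is optimal both almost surely and in the worst case.

**Theorem 2** *(a) If the market is stationary and ergodic with law $\mu$, then $G_n(\widehat{\mathbf B})\to G^*(\mu)$ almost surely, while every informed investor has $\limsup_nG_n\le G^*(\mu)$ almost surely.*

*(b) For every stationary law $\mu$ and every strategy $\mathbf B$, there is a sequence with limit law $\mu$ along all the positive integers on which $\liminf_nG_n(\mathbf B)\le G^*(\mu)$.*

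The last result concerns the experts (2), which use neither shrinkage nor a reserve. Put $\rho(\mathbf x)=\log(\max_ax^{(a)}/\min_ax^{(a)})$.

**Theorem 3** *Consider a stationary and ergodic discrete-time market with law $\mu$ and positive price relatives. Suppose that for each $k$ there is an $R<\infty$ such that the context $\mathbf Z_0$ of length $k$ satisfies*
$$\mathbb E\big\{\rho(\mathbf X_0)\,\mathbb I_{\{\|\mathbf Z_0\|>R\}}\big\}<\infty.\tag{5}$$
*Then $G_n(\mathbf B^K)\to G^*(\mu)$ almost surely.*

**Remark.** (MOMENTS.) Condition (1) implies (5), so Theorem 3 contains Theorem 1 of [8]. When $\psi$ is the identity, (5) also holds whenever the price relatives are bounded above, however heavy the tails of the losses. When $\psi$ is bounded, for example $x\mapsto x/(1+x)$ in each coordinate, (5) always holds. Section 4 shows that it cannot be omitted in general.

**Remark.** (ROBUSTNESS AND SHORTFALL.) Replacing a fraction $\delta$ of the first $n$ paths by arbitrary ones changes the right side of (3) by at most $2(r+1)\|f\|_\infty\delta n$. In particular, an adversary who controls a set of periods of density zero cannot spoil (4). If the paths are i.i.d., Hoeffding's inequality applied to $r+1$ interleaved sums shows that $\mathbb P\{G_n(\widehat{\mathbf B})\le\alpha\}$ decays exponentially for every $\alpha<G^*(\mu)$. No tail assumption is needed.

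**Remark.** (SHORT SALES.) Short sales cannot safely be combined with unrestricted jumps. If a strategy holds a short position after some history, a large enough jump makes its wealth negative. Repeating the resulting finite sequence periodically, with a uniform random phase, gives a stationary and ergodic market in which this happens with positive probability.

## 4 Examples

The first two examples illustrate Theorem 2. The third shows the role of condition (5).

**Path-dependent drift and volatility.** In the continuous model, let one asset be cash and let the other have price $A_t$, where
$$dA_t/A_t=\sigma_t(\lambda_t\,dt+dw_t).$$
Suppose that the log-price has stationary and ergodic increments, and that $w$ is a Brownian motion in their filtration. Let $\sigma_t>0$ and $\lambda_t$ be time-invariant functionals of the whole past, with $\mathbb E\lambda_0^2<\infty$. The classical log-optimal portfolio invests the fraction $\lambda_t/\sigma_t$ in the risky asset and grows at rate $\frac12\mathbb E\lambda_0^2$. Theorem 2 gives
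$$\frac1n\log S_n(\widehat{\mathbf B})\to\tfrac12\mathbb E\lambda_0^2\qquad\text{almost surely.}$$
The optimal fraction may be negative, unbounded, and discontinuous as a function of the past.

**Prices that are not semimartingales.** If $G^*(\mu)<\infty$, then $\mathbb E\log((1+V)/2)\le G^*(\mu)$ for all $V\in\mathcal V_0$, so $\mathcal V_0$ is bounded in probability. This excludes arbitrage of the first kind by long-only trades, which forces discounted prices to be semimartingales [12, Theorem 1.2]. Hence $G^*(\mu)=\infty$ for cash together with a geometric fractional Brownian motion of Hurst index different from $1/2$. In this market $\widehat{\mathbf B}$ grows faster than every exponential.

**A market in which the original strategy fails.** Let $d=2$, let $\psi$ be the identity, and let $c$ be independent of $k$. Let $\xi$ be a uniformly distributed $10$-adic integer. For $s\ge1$, call $n$ a *first marker* of level $s$ if $\xi+n\equiv10^s\pmod{10^{s+1}}$, and a *second marker* of level $s$ if $\xi+n\equiv2\cdot10^s\pmod{10^{s+1}}$. With $A_s=2+s(c+1)$, put
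$$\mathbf X_n=\begin{cases}(A_s,A_s)&\text{if $n$ is a marker of level $s$,}\\ (\exp(-10^s),1)&\text{if $n-1$ is a second marker of level $s$,}\\ (2,1)&\text{otherwise.}\end{cases}$$
This process is stationary and ergodic, and $\mathbb P\{|\log X_0^{(a)}|>t\}=O(1/t)$. The crashes of each level are periodic, so the infinite past predicts them. An informed investor can therefore earn $S_n^*=\prod_{i\le n}\max_aX_i^{(a)}$.

Let $T$ be the earliest positive first marker of level $s$. With probability at least $0.8$ we have $10^s\le T\le9\cdot10^s$. In that case $T$ and $T+10^s$ are the two earliest positive markers of this level. Consider period $n=T+10^s+1$.

If $k<10^s$, the contexts of periods $T+1$ and $n$ coincide. No other earlier context is within distance $c$ of them, because none ends in a marker of level $s$. Since $\mathbf X_{T+1}=(2,1)$, the expert holds only the first asset in period $n$, and its wealth is at most $\exp(-10^s)S_n^*$.

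If $k\ge10^s$, the expert uses $\mathbf b_0$ in the first $10^s$ periods. At least four fifths of these have market vector $(2,1)$, so its wealth is at most $(3/4)^{0.8\cdot10^s}S_n^*$.

As $n\le10^{s+1}+1$, we obtain $S_n(\mathbf B^K)\le e^{-n/50}S_n^*$. With probability at least $0.8$ this happens for infinitely many $s$. Thus (1) cannot be replaced by finiteness of all logarithmic moments of order less than one. By Theorem 3, any bounded $\psi$ removes the failure.

## 5 Proofs

We use five lemmas. The first is the differentiation theorem for measures; see Mattila [14, Theorem 2.12 and Corollary 2.14].

**Lemma 1** (BESICOVITCH). *Let $\pi$ be a probability measure on $\mathbb R^s$ and let $h$ be $\pi$-integrable. For $\pi$-almost every $\mathbf z$, the closed balls $B(\mathbf z,u)$, $u>0$, have positive measure, and as $u\downarrow0$ the $\pi$-average of $h$ over $B(\mathbf z,u)$ tends to $h(\mathbf z)$ and $u^s/\pi(B(\mathbf z,u))$ has a finite limit.*

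The moving-window rule is discontinuous in the data, because of ties and of points on the edge of the window. We therefore bound its return from below by a semicontinuous function.

Fix $s,D,c$ and $\varepsilon\in(0,1)$. Put
$$\mathbb Y=\{\mathbf y\in[0,\infty)^D:\langle\mathbf b_0,\mathbf y\rangle=1\},\qquad \varphi(\mathbf b,\mathbf y)=\log\big((1-\varepsilon)\langle\mathbf b,\mathbf y\rangle+\varepsilon\big).$$
Let $\mathcal P$ be the space of probability measures on $\mathbb R^s\times\mathbb Y$, with the weak topology. Consider the triples $(\nu,\mathbf z,\mathbf b)$ in which $\nu$ is the empirical distribution of a finite sample $(\mathbf z_i,\mathbf y_i)$ with strictly positive $\mathbf y_i$, and $\mathbf b$ maximizes $\prod_{i\in\mathcal J}\langle\mathbf b,\mathbf y_i\rangle$, where $\mathcal J=\{i:\|\mathbf z_i-\mathbf z\|\le c/\ell\}$. Differentiating toward the vertices of the simplex gives the Kuhn–Tucker inequalities
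$$\sum_{i\in\mathcal J}\frac{y_i^{(a)}}{\langle\mathbf b,\mathbf y_i\rangle}\le|\mathcal J|\qquad\text{for every coordinate }a.\tag{6}$$
Let $\Gamma_\ell$ be the closure of the set of these triples in $\mathcal P\times\mathbb R^s\times\Delta_D$, and define
$$F_\ell(\nu,\mathbf z,\mathbf y)=\min\{\varphi(\mathbf b,\mathbf y):(\nu,\mathbf z,\mathbf b)\in\Gamma_\ell\}.$$
The minimum is over a nonempty set, since such empirical distributions are dense and $\Delta_D$ is compact. Closedness of $\Gamma_\ell$ and compactness of $\Delta_D$ also show that $F_\ell$ is jointly lower semicontinuous. Its values lie in $[\log\varepsilon,\log D]$.

**Lemma 2** *Suppose that $\mathbf y$ is strictly positive $\nu$-almost surely. For every Borel map $\mathbf g:\mathbb R^s\to\Delta_D$,*
$$\liminf_{T\to\infty}\frac1T\sum_{\ell=1}^T\int\big[F_\ell(\nu,\mathbf z,\mathbf y)-\varphi(\mathbf g(\mathbf z),\mathbf y)\big]\,d\nu\ \ge\ \log(1-\varepsilon).$$

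**Proof.** Let $\pi$ be the first marginal of $\nu$, and let $\nu_{\mathbf z}$ be the conditional law of $\mathbf y$ given $\mathbf z$. Write $B_\ell=B(\mathbf z,c/\ell)$, and let $\nu_{\mathbf z,\ell}$ be the law of $\mathbf y$ given that the first coordinate lies in $B_\ell$. Apply Lemma 1 to the conditional expectations of a countable dense family of continuous functions on $\mathbb Y$. For almost every $\mathbf z$ we obtain
$$\nu_{\mathbf z,\ell}\to\nu_{\mathbf z}\ \text{ weakly},\qquad\inf_\ell\ell^s\pi(B_\ell)>0,$$
and $\nu_{\mathbf z}$ is carried by strictly positive vectors. Fix such a $\mathbf z$.

We first show that the edge of the window is negligible for most radii. Since $\partial B_\ell\subset B_\ell\setminus B_{\ell+1}$,
$$\sigma_\ell:=\frac{\pi(\partial B_\ell)}{\pi(B_\ell)}\le\log\frac{\pi(B_\ell)}{\pi(B_{\ell+1})}.$$
Hence $\sum_{\ell\le T}\sigma_\ell=O(\log T)$, and the set $\Lambda=\{\ell:\sigma_\ell\le\ell^{-1/2}\}$ has density one.

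Let $(\nu,\mathbf z,\mathbf b)\in\Gamma_\ell$ and $\eta>0$. For the triples approximating $(\nu,\mathbf z,\mathbf b)$, inequality (6) remains true when $\eta$ is added to the denominators. Their windows eventually contain any given ball about $\mathbf z$ of radius less than $c/\ell$, and lie inside any given ball of larger radius. By the portmanteau theorem, the $\nu$-integral of $y^{(a)}/(\langle\mathbf b,\mathbf y\rangle+\eta)$ over $(B_\ell\setminus\partial B_\ell)\times\mathbb Y$ is at most $\pi(B_\ell)$. The integrand is at most $D/\eta$, so
$$\int\frac{y^{(a)}}{\langle\mathbf b,\mathbf y\rangle+\eta}\,d\nu_{\mathbf z,\ell}\le1+\frac{D\sigma_\ell}\eta .\tag{7}$$

Now let $\mathbf b$ be any limit point, as $\ell\to\infty$ in $\Lambda$, of vectors $\mathbf b_\ell$ with $(\nu,\mathbf z,\mathbf b_\ell)\in\Gamma_\ell$. Pass to the limit in (7), and then let $\eta\downarrow0$. This gives
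$$\int\frac{\langle\mathbf b',\mathbf y\rangle}{\langle\mathbf b,\mathbf y\rangle}\,d\nu_{\mathbf z}\le1\qquad\text{for all }\mathbf b'\in\Delta_D.\tag{8}$$
Fix one such limit point $\mathbf b^*$. For any other one, the ratio $u=\langle\mathbf b,\mathbf y\rangle/\langle\mathbf b^*,\mathbf y\rangle$ satisfies $\int(u+1/u)\,d\nu_{\mathbf z}\le2$. Thus $\langle\mathbf b,\mathbf y\rangle=\langle\mathbf b^*,\mathbf y\rangle$ almost everywhere, and by continuity on the whole support of $\nu_{\mathbf z}$. It follows that $F_\ell(\nu,\mathbf z,\mathbf y)\to\varphi(\mathbf b^*,\mathbf y)$ along $\Lambda$ for every $\mathbf y$ in this support. Since $F_\ell$ is bounded, its Cesàro means have the same limit.

Finally, with $\mathbf b'=(1-\varepsilon)\mathbf g(\mathbf z)+\varepsilon\mathbf b_0$, the inequality $\log u\le u-1$ gives
$$\varphi(\mathbf b^*,\mathbf y)-\varphi(\mathbf g(\mathbf z),\mathbf y)\ge\log(1-\varepsilon)+1-\frac{\langle\mathbf b',\mathbf y\rangle}{\langle\mathbf b^*,\mathbf y\rangle}.$$
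Integrate over $\mathbf y$ using (8) and bounded convergence, and then over $\mathbf z$ using Fatou's lemma. ∎

The next lemma reduces general trading to trading in the funds. A *grid rule* consists of $m,L,k$ and Borel maps $\mathbf g_1,\dots,\mathbf g_M$ from contexts to $\Delta_D$. Its recorded return in period $0$ is
$$V^{\mathbf g}=\prod_{j=1}^M\langle\mathbf g_j(\mathbf Z_{0,j}),\mathbf Y_{0,j}\rangle .$$
In the jump model we approximate proportions rather than holdings, following Kardaras and Platen [12].

**Lemma 3** *If $\mu$ is stationary and $\alpha<G^*(\mu)$, there is a grid rule such that $V^{\mathbf g}$ is bounded below by a positive constant and $\mathbb E\log V^{\mathbf g}>\alpha$.*

**Proof.** By Fatou's lemma, $\mathbb E\log V$ is lower semicontinuous under convergence in probability on any family with a common positive lower bound. Hence there are $\delta\in(0,1)$ and an admissible trade with $\mathbb E\log(\delta+(1-\delta)V(1))>\alpha$. For the same reason, it suffices to approximate $\delta+(1-\delta)V(1)$ in probability by variables $V^{\mathbf g}\ge\delta/4$.

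Let $\mathcal H_t$ be generated by the paths before period $0$ and by $\mathbf X_0$ up to time $t$. Let $\mathcal H_t^k$ be generated by the values, on the grid of order $k$, of $\mathbf X_{-k},\dots,\mathbf X_{-1}$ and of $\mathbf X_0$ up to time $t$. For dyadic $t$, right-continuity gives $\mathcal H_t^k\uparrow\mathcal H_t$.

Let $\tau_i'$ be the first point of the grid of order $m_0$ strictly after $\tau_i$, with $\tau_i'=1$ if $\tau_i=1$. At a grid point $t<1$ we have $\{\tau_i'\le t\}=\{\tau_i<t\}$. Therefore decisions made at $\tau_i$ and executed at $\tau_i'=t$ are $\mathcal H_t$-measurable up to null sets.

*Jump model.* Write
$$V(1)=\prod_i\langle\boldsymbol\beta_i,\mathbf p(\tau_{i+1})/\mathbf p(\tau_i)\rangle,$$
where division is coordinatewise and $\boldsymbol\beta_i\in\Delta_d$ gives the proportions chosen at $\tau_i$. Consider the trade that holds the benchmark until $\tau_0'$ and rebalances to $\boldsymbol\beta_i$ at $\tau_i'$. Its terminal value is the same product with $\tau_i'$ in place of $\tau_i$. By right-continuity this tends to $V(1)$ as $m_0\to\infty$.

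For fixed $m_0$, replace its proportions at each grid point $t<1$ by their conditional expectation given $\mathcal H_t^k$, where $k\ge m_0$. By martingale convergence, the new terminal values converge to the old one as $k\to\infty$. Finally, keep an initial fraction $\delta$ in the benchmark. On the grid of order $m=k$, the proportions of the resulting trade are Borel functions of the contexts. It is thus a grid rule with $V^{\mathbf g}\ge\delta$.

*Continuous model.* Replace $V(t)$ by $\delta+(1-\delta)V(t)$, so that $V(t)\ge\delta$. Make three successive changes: delay the trading times to $\tau_i'$, truncate the holdings, and replace the holdings at each grid point $t<1$ by their conditional expectation given $\mathcal H_t^k$, where $k\ge m_0$. Each change can be made to alter the value process arbitrarily little, uniformly in time and in probability. For the first this follows from uniform continuity of the paths, and for the last from martingale convergence.

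We obtain a process $\widetilde V$ with $\sup_t|\widetilde V(t)-V(t)|$ as small in probability as desired. Its holdings $\mathbf h$, apart from the balancing position in the benchmark, satisfy $\|\mathbf h\|_1\le H$ for a constant $H$.

Take $L\ge2H/\delta$ and $m\ge k$, and define $\mathbf g_j$ recursively. Let $v$ be the product of the first $j-1$ factors of $V^{\mathbf g}$. Both $v$ and the holdings $\mathbf h$ of $\widetilde V$ in slot $j$ are functions of $\mathbf Z_{0,j}$. If $v\ge\delta/2$, give fund $(a,\operatorname{sign}h^{(a)})$ the weight $|h^{(a)}|/(Lv)$. These weights sum to at most one, and the remainder goes to fund $0$. If $v<\delta/2$, use fund $0$ only.

Every factor is at least $1/2$, so $V^{\mathbf g}\ge\delta/4$. If $\inf_t\widetilde V(t)\ge\delta/2$ and $\max_jL\omega_j\le1/4$, induction over the slots gives $V^{\mathbf g}=\widetilde V(1)$. The first event has probability as close to one as desired. The probability of the second tends to one as $m\to\infty$ with $L$ fixed. ∎

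The fourth lemma is a form of the well-known numéraire property of log-optimal wealth (compare [2]). We include a proof because no semimartingale structure has been assumed.

**Lemma 4** *If $G^*(\mu)<\infty$, there is $V^*\in\mathcal V_0$ with integrable logarithm such that $\mathbb E\log V^*=G^*(\mu)$ and $\mathbb E\{V/V^*\mid\mathcal G_{-1}\}\le1$ for all $V\in\mathcal V_0$.*

**Proof.** Take a maximizing sequence $V^{(i)}$ in the definition of $G^*(\mu)$. By convexity of $\mathcal V_0$,
$$\mathbb E\log\cosh\Big(\frac12\log\frac{V^{(i)}}{V^{(j)}}\Big)=\mathbb E\log\frac{V^{(i)}+V^{(j)}}2-\frac{\mathbb E\log V^{(i)}+\mathbb E\log V^{(j)}}2\to0$$
as $i,j\to\infty$. Since $\log\cosh$ is even and convex, Jensen's inequality shows that $\log V^{(i)}$ is Cauchy in $L^1$. Its limit is $\log V^*$ for a maximizer $V^*\in\mathcal V_0$.

For $V\in\mathcal V_0$ and $0<u\le1/2$, the variable $u^{-1}\log(1+u(V/V^*-1))$ is at least $-2$ and has nonpositive expectation. Letting $u\downarrow0$, Fatou's lemma gives $\mathbb E\{V/V^*\}\le1$. Apply this to $V\mathbb I_A+V^*\mathbb I_{A^c}$ with $A\in\mathcal G_{-1}$. ∎

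The last lemma takes the place of the moment condition in Theorem 3. In discrete time write $\mathbf Y_n=\mathbf X_n/\langle\mathbf b_0,\mathbf X_n\rangle$.

**Lemma 5** *Under the assumptions of Theorem 3, fix $k$. There are constants $\kappa(t)$, tending to zero as $t\to\infty$, such that for all positive integers $\ell$ and $t$ the losses $\lambda_n=-\log\langle\mathbf b_n,\mathbf Y_n\rangle$ of expert $(k,\ell)$ satisfy*
$$\limsup_{n\to\infty}\frac1n\sum_{i\le n}(\lambda_i-t)^+\le\kappa(t)\qquad\text{almost surely.}$$

**Proof.** Partition $\mathbb R^{kd}$ into a grid of cubes of diameter $c/\ell$. Every point is within distance $c/\ell$ of at most $\gamma$ cubes, where $\gamma$ depends only on $kd$. Let $\mathcal Q$ be the finite family of cubes meeting $B(\mathbf 0,R)$. Call a period $n>k+1$ *inner* if $\mathbf Z_n$ lies in one of them.

Let $\mathcal J_n$ be the index set in (2). If $\mathbf Z_n$ lies in a cube $Q$, averaging (6) over the coordinates gives
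$$\sum_{k<i<n}\frac{\mathbb I_{\{\mathbf Z_i\in Q\}}}{\langle\mathbf b_n,\mathbf Y_i\rangle}\le|\mathcal J_n|\le n.\tag{9}$$

*Step 1: inner losses are eventually at most $\log n$.* For $Q\in\mathcal Q$ and a nonempty set $I$ of assets, put
$$\xi_n^{Q,I}=\frac{\mathbb I_{\{\mathbf Z_n\in Q\}}}{\max_{a\in I}Y_n^{(a)}}.$$
Call $(Q,I)$ *light* if this variable is integrable. In that case $\xi_n^{Q,I}/n\to0$ almost surely. By monotone convergence, there is $\eta\in(0,1/d]$ such that each of the finitely many other pairs satisfies
$$\mathbb E\,\frac{\mathbb I_{\{\mathbf Z_0\in Q\}}}{\max_{a\in I}Y_0^{(a)}+d\eta}>1.\tag{10}$$
For inner $n$, let $Q$ contain $\mathbf Z_n$ and let $I=\{a:b_n^{(a)}\ge\eta\}$, which is nonempty. Then $\langle\mathbf b_n,\mathbf Y_i\rangle\le\max_{a\in I}Y_i^{(a)}+d\eta$ for all $i$. By (9), (10), and the ergodic theorem, this pair must be light once $n$ is large. Consequently
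$$\langle\mathbf b_n,\mathbf Y_n\rangle\ge\eta/\xi_n^{Q,I}\ge1/n$$
for all large inner $n$. Each loss is finite, so for large $n$ all inner periods $i\le n$ have $\lambda_i\le\log n$.

*Step 2: counting large losses.* Fix a positive integer $u$. Define the *type* of $\mathbf b$ as the vector with entries $\min\{u,\lfloor-\log b^{(a)}\rfloor\}$, where $-\log0=\infty$. There are at most $(u+1)^d$ types. If $\mathbf b$ and $\mathbf b'$ have the same type, then $b'^{(a)}\le e\,b^{(a)}+e^{-u}$, and so
$$\langle\mathbf b',\mathbf Y_i\rangle\le e\langle\mathbf b,\mathbf Y_i\rangle+de^{-u}.$$

Consider the inner periods $i\le n$ for which $\lambda_i>u$, the context lies in a given cube $Q$, and $\mathbf b_i$ has a given type. If there are any, let $i^*$ be the last. Each of the others satisfies $\langle\mathbf b_{i^*},\mathbf Y_i\rangle\le(e+d)e^{-u}$. By (9) at time $i^*$, their number is at most $(e+d)e^{-u}n_Q$, where $n_Q$ counts the contexts up to time $n$ within distance $c/\ell$ of $Q$. Since $\sum_Qn_Q\le\gamma n$,
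$$\#\{\text{inner }i\le n:\lambda_i>u\}\le(u+1)^d\big(|\mathcal Q|+(e+d)\gamma ne^{-u}\big).\tag{11}$$

*Step 3: summation.* Use $(\lambda-t)^+\le\sum_{u\ge t}\mathbb I_{\{\lambda>u\}}$. By Step 1, only $u\le\log n$ matters for inner periods. The terms of (11) containing $|\mathcal Q|$ therefore contribute $O(\log^{d+1}n)$ in total. The first $k+1$ losses are zero, and all remaining periods have $\|\mathbf Z_i\|>R$ and $\lambda_i\le\rho(\mathbf X_i)$. The ergodic theorem now proves the claim with
$$\kappa(t)=(e+d)\gamma\sum_{u\ge t}(u+1)^de^{-u}+\mathbb E\big\{(\rho(\mathbf X_0)-t)^+\mathbb I_{\{\|\mathbf Z_0\|>R\}}\big\}.$$
This does not depend on $\ell$, and it tends to zero by (5). ∎

**Proof of Theorem 1.** Take a grid rule from Lemma 3. Its memory $k$ can be increased without changing $m$, $L$, or $V^{\mathbf g}$. We may therefore assume that $\varepsilon=1/(k+1)$ satisfies
$$\mathbb E\log V^{\mathbf g}+(3M+1)\log(1-\varepsilon)>\alpha.\tag{12}$$

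It remains to choose $\ell$ and $N$. Write $\bar{\mathbf y}=\mathbf y/\langle\mathbf b_0,\mathbf y\rangle$; this normalization does not affect the maximizers $\mathbf b_{n,j}$. Let $\nu_{N,j}$ be the empirical distribution of $(\mathbf Z_{i,j},\bar{\mathbf Y}_{i,j})$, $-N\le i<0$. By the ergodic theorem, almost surely it converges weakly to the conditional law $\nu_j$ of $(\mathbf Z_{0,j},\bar{\mathbf Y}_{0,j})$ given the invariant $\sigma$-field. Taking $F_\ell$ in the dimension appropriate to each slot, put
$$\Xi_{\ell,N}=\sum_{j=1}^M\big[F_\ell(\nu_{N,j},\mathbf Z_{0,j},\bar{\mathbf Y}_{0,j})-\varphi(\mathbf g_j(\mathbf Z_{0,j}),\bar{\mathbf Y}_{0,j})\big].$$
These variables are uniformly bounded. Lower semicontinuity, Fatou's lemma, and conditioning on the invariant $\sigma$-field give
$$\liminf_{N\to\infty}\mathbb E\,\Xi_{\ell,N}\ge\sum_{j=1}^M\mathbb E\int\big[F_\ell(\nu_j,\mathbf z,\mathbf y)-\varphi(\mathbf g_j(\mathbf z),\mathbf y)\big]\,d\nu_j .$$
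By Lemma 2 and Fatou's lemma, the Cesàro means over $\ell$ of the right side have lower limit at least $M\log(1-\varepsilon)$. Hence we can fix $\ell$ and $N$ with
$$\mathbb E\,\Xi_{\ell,N}>2M\log(1-\varepsilon).\tag{13}$$

Let $\theta=(m,L,k,\ell,N)$ and $r=N+k$. The formula
$$\Phi(\mathbf X_{-r}^0)=\log\Big(\varepsilon+(1-\varepsilon)\prod_{j=1}^M\langle\mathbf b_0,\mathbf Y_{0,j}\rangle\exp F_\ell(\nu_{N,j},\mathbf Z_{0,j},\bar{\mathbf Y}_{0,j})\Big)$$
defines a function on all of $\mathbb X^{r+1}$. The contexts, the recorded returns, and their empirical distributions depend continuously on the paths. Thus $\Phi$ is lower semicontinuous, and clearly $\Phi\ge\log\varepsilon$.

On every market sequence and for every $n\ge n_\theta$, the terminal value $V_n^\theta$ of the trade made by $\mathbf H^\theta$ satisfies
$$V_n^\theta\ge\varepsilon+(1-\varepsilon)\prod_{j=1}^M\langle\mathbf b_0,\mathbf y_{n,j}\rangle\,e^{\varphi(\mathbf b_{n,j},\bar{\mathbf y}_{n,j})}\ge e^{\Phi(\mathbf x_{n-r}^n)}.\tag{14}$$
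The first inequality holds because recorded returns do not exceed true returns. The second follows from the definition of $F_\ell$.

On the other hand, $\langle\mathbf b_0,\mathbf y\rangle e^{\varphi(\mathbf b,\bar{\mathbf y})}\ge(1-\varepsilon)\langle\mathbf b,\mathbf y\rangle$ for every $\mathbf b$. Therefore
$$\Phi(\mathbf X_{-r}^0)\ge\log V^{\mathbf g}+\Xi_{\ell,N}+(M+1)\log(1-\varepsilon),$$
and (12) and (13) yield $\mathbb E_\mu\Phi>\alpha$.

A lower semicontinuous function on a metric space that is bounded below is an increasing limit of bounded continuous functions. By monotone convergence, some bounded continuous $f\le\Phi$ has $\mathbb E_\mu f>\alpha$. Since $S_n(\widehat{\mathbf B})\ge q_\theta S_n(\mathbf H^\theta)$, inequality (14) proves (3) with $C=n_\theta\|f\|_\infty-\log q_\theta$. To obtain (4), divide by $n$, pass to the limit along $\mathcal N$, and let $\alpha\uparrow G^*(\mu)$. ∎

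**Proof of Theorem 2.** (a) Apply the ergodic theorem to the right side of (3), for a sequence of values $\alpha\uparrow G^*(\mu)$. This gives $\liminf_nG_n(\widehat{\mathbf B})\ge G^*(\mu)$ almost surely.

For the upper bound we may assume $G^*(\mu)<\infty$, and we use the supermartingale argument of Algoet and Cover [2]. Let $V_i^*$ be the variable of Lemma 4 shifted to period $i$. For any informed investor, $\prod_{i\le n}V_i/V_i^*$ is a nonnegative supermartingale with respect to $\mathcal G_n$, and is therefore almost surely bounded. Hence
$$\limsup_nG_n\le\lim_n\frac1n\sum_{i\le n}\log V_i^*=G^*(\mu)\qquad\text{almost surely.}$$
This applies in particular to $\widehat{\mathbf B}$.

(b) Concatenate independent blocks, the $i$-th of which is distributed as $\mathbf X_1^i$ under $\mu$. Let $f$ be bounded and continuous on $\mathbb X^{r+1}$. The sums of $f$ over the strings of $r+1$ consecutive paths inside each block are independent. The $i$-th sum has mean $(i-r)^+\mathbb E_\mu f$ and variance $O(i^2)$. The first $i$ blocks have total length $i(i+1)/2$, so Kolmogorov's strong law applies. Up to time $n$, only $O(\sqrt n)$ strings cross a boundary or lie in an unfinished block. Using a countable convergence-determining family for each $r$, we conclude that the sequence almost surely has limit law $\mu$.

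Given the earlier blocks, $\mathbf B$ acts on the current block as an informed investor. Its terminal values therefore satisfy $\mathbb E\log(\delta+(1-\delta)V_n)\le G^*(\mu)$ for all $n$ and all $\delta\in(0,1)$. We may again assume $G^*(\mu)<\infty$. Apply Fatou's lemma to the averages of these logarithms, which are bounded below, to get
$$\mathbb E\liminf_nG_n(\mathbf B)\le G^*(\mu)-\log(1-\delta).$$
Letting $\delta\downarrow0$ shows that $\liminf_nG_n(\mathbf B)\le G^*(\mu)$ with positive probability. Some realization thus has both required properties. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 2(a). Fix $\alpha<G^*(\mu)$. In discrete time only the last slot has a nontrivial return, and its context is a function of $\mathbf X_{-k}^{-1}$. Since $\psi$ has a Borel inverse on its image, Lemma 3 provides $k$ and a Borel map $\mathbf g$ with
$$\beta:=\mathbb E\log\langle\mathbf g(\mathbf Z_0),\mathbf Y_0\rangle>\alpha.$$
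With $\kappa$ from Lemma 5, choose first $t$ and then $\varepsilon\in(0,1)$ so that
$$\beta+3\log(1-\varepsilon)-\varepsilon e^t-\kappa(t)>\alpha.\tag{15}$$
Here $\varepsilon$ enters only the analysis, through $\varphi$ and $F_\ell$.

Let $\nu$ be the law of $(\mathbf Z_0,\mathbf Y_0)$. Since $\mathbb E\varphi(\mathbf g(\mathbf Z_0),\mathbf Y_0)\ge\beta+\log(1-\varepsilon)$, Lemma 2 gives an $\ell$ with
$$\int F_\ell(\nu,\mathbf z,\mathbf y)\,d\nu\ge\beta+3\log(1-\varepsilon).$$

Consider expert $(k,\ell)$. Let $\nu_i$ be the empirical distribution of $(\mathbf Z_j,\mathbf Y_j)$, $k<j<i$. Almost surely $\nu_i\to\nu$, and so the empirical distributions of the triples $(\nu_i,\mathbf Z_i,\mathbf Y_i)$ converge weakly to $\delta_\nu\otimes\nu$. We have $\varphi(\mathbf b_i,\mathbf Y_i)\ge F_\ell(\nu_i,\mathbf Z_i,\mathbf Y_i)$ for $i>k+1$. As $F_\ell$ is bounded and lower semicontinuous, the portmanteau theorem gives
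$$\liminf_n\frac1n\sum_{i\le n}\varphi(\mathbf b_i,\mathbf Y_i)\ge\beta+3\log(1-\varepsilon)\qquad\text{almost surely.}$$
Moreover,
$$\varphi(\mathbf b_i,\mathbf Y_i)-\log\langle\mathbf b_i,\mathbf Y_i\rangle\le\log(1+\varepsilon e^{\lambda_i})\le\varepsilon e^t+(\lambda_i-t)^+ .$$
By Lemma 5 and (15), this expert has $\liminf_nG_n>\alpha$ almost surely. The same holds for $\mathbf B^K$, which gives the expert a positive share of its initial capital. Letting $\alpha\uparrow G^*(\mu)$ along a sequence completes the proof. ∎
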